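\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\LR}{\operatorname{LR}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\hl}{\hat\lambda}

\title{Likelihood Inference for Sparse and Extremely Sparse\\ Edge-Exchangeable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what one edge-exchangeable multigraph reveals about the rate measure that generated it, in the graph frequency model with product weights. The likelihood of this model is an integral over infinitely many interacting weights. We prove that it converges in $L^1$, up to a parameter-free factor, to an explicit Poisson likelihood of corrected degrees. The convergence is uniform over nonparametric classes of rate densities that satisfy a bound on their logarithmic derivative and uniform integrability conditions. No power law is assumed, and the extremely sparse regime is included. We then prove a Bernstein--von Mises theorem for the exact posterior of Kilian's RapidBeta model, on a compact parameter set and away from the line $\tau=\alpha/2$. The lower index $\tau$ is learned at an explicit optimal rate above this line and cannot be learned below it. For extremely sparse RapidBeta networks, the optimal rate for the sparsity index is the square root of the number of edges, which is faster than the square root of the number of vertices.
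\end{abstract}

\section{Introduction}

Edge exchangeability was introduced to give statisticians models of sparse networks that can be fitted to data \citep{Cai2016,Crane2018}. Its standard construction, like the related one of \citet{Caron2017}, draws vertex weights from a Poisson process. The rate measure $\nu$ of that process determines how sparse the network is, and much is known about the graphs produced by a given $\nu$ \citep{Cai2016,Janson2018,Eriksson2025}. Building on \citet{Kilian2025}, \citet{Kilian2026} showed that the construction reaches the \emph{extremely sparse} regime, in which the numbers of edges and vertices differ by a slowly varying factor. His example is the RapidBeta process, a mixture of stable densities with indices in an interval $[\tau,\alpha]$. He left inference for this model open.

This paper addresses the inverse problem. Which features of $\nu$ can be recovered from a network, how accurately, and by what computation? In particular, can the data tell an extremely sparse network from one that is merely sparse? The obstacle is the likelihood. It integrates over the weights of all observed vertices and of infinitely many unobserved ones, and every pair of weights interacts. Truncation with error control is available \citep{Li2021}, but in the extremely sparse RapidBeta model the discarded mass decays only logarithmically \citep{Kilian2026}.

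The closest asymptotic results concern particular families whose likelihood has an explicit form. \citet{Franssen2022} and \citet{Koriyama2022} treat the Pitman--Yor partition, which underlies the Hollywood network model of \citet{Crane2018}. \citet{Naulet2024} treat the Caron--Fox multigraph likelihood with generalized gamma weights. In these families the power-law index is less than one. We know of no corresponding theory for general rate measures or for extremely sparse networks.

Our first contribution is an explicit replacement for the likelihood, which we call the \emph{degree likelihood}. It needs one scalar integral per distinct degree. Over any regular class of rate measures (Definition~\ref{def:regular}), it is asymptotically exact in $L^1$. Hence it gives the right likelihood ratios and, on average over any prior on the class, the right posterior. Its role is similar to that of the Whittle likelihood for time series.

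Our second contribution is the limit of the exact RapidBeta posterior at a fixed true parameter with $\tau\ne\alpha/2$, for a positive continuous prior on a compact set. The limit is the product of a Gaussian law, for the parameters that can be learned, and a law that never concentrates, for the others. The Gaussian factor is restricted to a half-space when $\alpha=1$. We obtain optimal rates, the limiting information, and tests of extreme sparsity within this family.

Several ideas come from earlier work. The threshold at half the leading index is known for successive Blumenthal--Getoor indices of jump processes \citep{AitSahalia2012}, and its negative side follows from the classical equivalence criterion for Poisson processes \citep{Brown1971}. Poissonized counts are standard in occupancy problems \citep{Gnedin2007}, and a product form conditional on a latent scale is known for normalized random measures \citep{James2009}. Comparison with a more informative experiment is in the spirit of \citet{LeCam1988}. The new step is to remove the interaction between the weights and to replace the latent scale by a statistic, uniformly in $\nu$.

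Section~\ref{sec:model} recalls the model. Section~\ref{sec:lik} states the general results and Section~\ref{sec:rapid} applies them to the RapidBeta process. The proofs are in the appendix.

\section{Edge-exchangeable graph sequences}\label{sec:model}

\subsection{The graph frequency model}

Let $\W=\{w_i\}$ be a Poisson process on $(0,1)$ with rate density $\nu$, where $\int\nu=\infty$ and $\int w\nu(w)\dd w<\infty$. We also write $\nu$ for the measure, and put $S=\sum_iw_i$. At each step, every pair $i\ne j$ receives an edge independently with probability $w_iw_j$. After $t$ steps the multiplicities are therefore conditionally independent, with
\[
M_{ij}\mid\W\sim\operatorname{Binomial}(t,w_iw_j).
\]
We observe $t$ and the unlabelled multigraph $\G_t$ formed by the vertices of positive degree. Given the multiplicities, the timestamps have a law that does not involve $\nu$, so keeping them changes no likelihood ratio.

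Write $d_i=\sum_jM_{ij}$ for the degrees, $N_t$ and $N_t^{(e)}$ for the numbers of vertices and edges, and $F_{t,k}$ for the number of vertices of degree $k$. Let $P_{\nu,t}(G)=\PP_\nu(\G_t=G)$ and
\[
\LR_t(\nu',\nu)=P_{\nu',t}(\G_t)/P_{\nu,t}(\G_t).
\]

\subsection{Regular classes of rate measures}

\begin{definition}\label{def:regular}
A set $\N$ of positive $C^1$ densities on $(0,1)$ is \emph{regular} if
\begin{itemize}
\item[(R1)] $\sup_{\nu\in\N}\sup_w w(1-w)\,|(\log\nu)'(w)|<\infty$;
\item[(R2)] $\sup_{\nu\in\N}\int_{(0,a)\cup(1-a,1)}w\nu(w)\dd w\to0$ as $a\downarrow0$;
\item[(R3)] $\inf_{\nu\in\N}\nu((a,1/2))\to\infty$ as $a\downarrow0$.
\end{itemize}
\end{definition}

For a single density, (R2) and (R3) are just the assumptions that define the model. Condition (R1) holds for the beta, three-parameter beta and RapidBeta processes. It also allows densities whose exponent oscillates forever as $w\downarrow0$.

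\section{The degree likelihood}\label{sec:lik}

Let $p_k(x)=e^{-x}x^k/k!$, and for $k\ge1$ set
\[
\Phi^\nu_k(\lambda)=\int_0^1p_k(\lambda w)\nu(w)\dd w,\qquad
\psi^\nu(\lambda)=\sum_{k\ge1}\Phi^\nu_k(\lambda)=\int_0^1(1-e^{-\lambda w})\nu(w)\dd w .
\]
The model has no loops, so the mean of $d_i$ falls short of $tSw_i$ by $tw_i^2$. We estimate this deficit from the paths of length two centred at $i$, and define
\begin{equation}\label{eq:stats}
b_i=\frac{\sum_{j<k}M_{ij}M_{ik}}{N_t^{(e)}-d_i},\qquad
\hat d_i=d_i+\lfloor b_i\rfloor,\qquad
\hl=\Big(t\sum_i\hat d_i\Big)^{1/2}.
\end{equation}
We take $b_i=0$ if the denominator vanishes. The statistic $\hl$ estimates $tS$. The \emph{degree likelihood} is
\begin{equation}\label{eq:Lambda}
\Lambda_t(\nu;\G_t)=e^{-\psi^\nu(\hl)}\prod_{i:\,d_i>0}\Phi^\nu_{\hat d_i}(\hl).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\N$ be regular. There are functions $\mu_t\ge0$ on multigraphs, not depending on $\nu$, such that
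\[
\sup_{\nu\in\N}\ \sum_G\big|P_{\nu,t}(G)-\mu_t(G)\Lambda_t(\nu;G)\big|\longrightarrow0\qquad(t\to\infty).
\]
This has two consequences.
\begin{itemize}
\item[(i)] Let $\Pi_t$ be any priors on $\N$, and draw $\nu$ from $\Pi_t$. The expected total variation distance between the exact posterior and the probability measure proportional to $\Lambda_t(\nu;\G_t)\Pi_t(\mathrm d\nu)$ tends to zero.
\item[(ii)] For any sequences $\nu_t,\nu_t'\in\N$, we have $\LR_t(\nu_t',\nu_t)-\Lambda_t(\nu_t';\G_t)/\Lambda_t(\nu_t;\G_t)\to0$ in $\PP_{\nu_t}$-probability.
\end{itemize}
\end{theorem}

The theorem extends to the extremely sparse regime for the following reason. The relative error of $\hl$ is of order $t^{-1/2}$, while the Fisher information about $\log\lambda$ in the Poisson degree counts is $O(\E N_t)$. Estimating the scale is therefore harmless as soon as $\E N_t=o(t)$, however slowly the ratio decays.

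The next result measures the information in a network. For $\nu_t,\nu_t'\in\N$ and $z>0$, define $g_t(z)\in\ell^2$ by
\[
g_{t,k}(z)=2\Big(\sqrt{\Phi_k^{\nu_t'}(zt)}-\sqrt{\Phi_k^{\nu_t}(zt)}\Big),\qquad k\ge1.
\]

\begin{theorem}\label{thm:info}
Let $\N$ be regular. The limits assumed below are locally uniform in $z\in(0,\infty)$.
\begin{itemize}
\item[(a)] If $\|g_t(z)\|_2\to0$, then $d_{\rm TV}(P_{\nu_t,t},P_{\nu_t',t})\to0$.
\item[(b)] If $\|g_t(z)\|_2\to\infty$, then $d_{\rm TV}(P_{\nu_t,t},P_{\nu_t',t})\to1$.
\item[(c)] Suppose that $\nu_t=\nu$ is fixed and that $\Phi_k^\nu(\lambda)\to\infty$ as $\lambda\to\infty$ for every $k$. Under $\PP_\nu$, any finite number of the variables
\[
Z_{t,k}=\big(F_{t,k}-\Phi^\nu_k(\hl)\big)\big/\sqrt{\Phi^\nu_k(\hl)}
\]
converge stably to independent standard normal variables, independent of $\W$. If moreover $g_t(z)\to g(z)$ in $\ell^2$, then
\[
\log\LR_t(\nu_t',\nu)-\sum_{k\le K}\Big(g_k(S)Z_{t,k}-\tfrac12g_k(S)^2\Big)\longrightarrow0
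\]
in probability, as $t\to\infty$ and then $K\to\infty$.
\end{itemize}
\end{theorem}

In case (c), the network is locally a Gaussian sequence model with one coordinate for each degree.

\section{Beta process with rapid variation}\label{sec:rapid}

The RapidBeta density of \citet{Kilian2026} is
\[
\nu_\theta(w)=c\,(1-w)^{\xi-1}\int_\tau^\alpha\frac{s}{\Gamma(1-s)}\,w^{-1-s}\dd s,\qquad\theta=(\alpha,c,\tau,\xi).
\]
His intensity parameter is $\eta=c(\alpha-\tau)$, and extreme sparsity corresponds to $\alpha=1$. Fix a small $\kappa>0$ and let
\[
\Theta=\{\theta:\ 0\le\tau\le\alpha-\kappa,\ \ \alpha\le1,\ \ \kappa\le c,\xi\le1/\kappa\}.
\]
Throughout this section the true parameter $\theta_0$ satisfies
\begin{equation}\label{eq:truth}
2\kappa<\alpha_0\le1,\qquad 0\le\tau_0<\alpha_0-\kappa,\qquad\kappa<c_0,\xi_0<1/\kappa,\qquad\tau_0\ne\alpha_0/2.
\end{equation}

\subsection{Rates and information}

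Put $\gamma=\log(ct^\alpha)$ and $\gamma_0=\log(c_0t^{\alpha_0})$. The rates are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$r_1$ (for $\gamma$)&$r_2$ (for $\alpha$)&$r_3$ (for $\tau$, if $\tau_0>\alpha_0/2$)\\
\midrule
$\alpha_0<1$&$\sqrt{t^{\alpha_0}/\log t}$&$\sqrt{t^{\alpha_0}/\log t}$&$t^{\tau_0-\alpha_0/2}\sqrt{\log t}$\\
$\alpha_0=1$&$\sqrt{t/\log t}$&$\sqrt t$&$t^{\tau_0-1/2}\log t$\\
\bottomrule
\end{tabular}
\end{center}
If $\tau_0>\alpha_0/2$, we use the coordinates
\[
h=\big(r_1(\gamma-\gamma_0),\ r_2(\alpha-\alpha_0),\ r_3(\tau-\tau_0)\big),\qquad\zeta=\xi,
\]
and put $\mathcal Z=[\kappa,1/\kappa]$. If $\tau_0<\alpha_0/2$, we delete $h_3$, take $\zeta=(\tau,\xi)$, and put $\mathcal Z=[0,\alpha_0/2)\times[\kappa,1/\kappa]$. In both cases $\theta(h,\zeta)$ denotes the parameter with these coordinates. Note that $\theta(0,\zeta)$ does not depend on $t$. Let $\mathbb H$ be the whole $h$-space if $\alpha_0<1$, and the half-space $\{h_2\le0\}$ if $\alpha_0=1$.

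Let $\pi_k(s)=s(1-s)\cdots(k-1-s)/k!$. When $\alpha_0<1$, define
\begin{equation}\label{eq:g1}
g^{(1)}_k(z)=\sqrt{c_0z^{\alpha_0}\pi_k(\alpha_0)},\quad
g^{(2)}_k(z)=g_k^{(1)}(z)\Big(\log z+\frac{\pi_k'(\alpha_0)}{\pi_k(\alpha_0)}\Big),\quad
g^{(3)}_k(z)=-\frac{c_0z^{\tau_0}\pi_k(\tau_0)}{g_k^{(1)}(z)}.
\end{equation}
When $\alpha_0=1$, define
\begin{equation}\label{eq:g2}
g^{(1)}_k(z)=\sqrt{c_0z}\,\mathbf 1_{k=1},\quad
g^{(2)}_k(z)=-\sqrt{\frac{c_0z}{k(k-1)}}\,\mathbf 1_{k\ge2},\quad
g^{(3)}_k(z)=-\sqrt{c_0k(k-1)}\,z^{\tau_0-\frac12}\pi_k(\tau_0).
\end{equation}
Let $J$ be the Gram matrix in $\ell^2$ of the vectors $g^{(j)}(S)$, with one vector for each coordinate of $h$. For $0<s<1$ we have $\pi_k(s)\asymp k^{-1-s}$ and $\pi_k'(s)/\pi_k(s)\sim-\log k$. The vectors are therefore square summable and linearly independent, so $J$ is positive definite.

\subsection{The limit of the posterior}

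\begin{theorem}\label{thm:bvm}
Assume \eqref{eq:truth}. The following statements hold under $\PP_{\theta_0}$.
\begin{itemize}
\item[(i)] For $\zeta\in\mathcal Z$, the laws of $\W$ under $\theta(0,\zeta)$ and $\theta_0$ are equivalent. Denote the density of the first with respect to the second by $\mathcal L(\zeta;\W)$.
\item[(ii)] There are random vectors $\Delta_t$ converging stably to $J^{1/2}Z$, with $Z$ standard normal and independent of $\W$, such that for all $h\in\mathbb H$ and $\zeta\in\mathcal Z$,
\[
\LR_t\big(\theta(h,\zeta),\theta_0\big)=\exp\big(h^\top\Delta_t-\tfrac12h^\top Jh\big)\,\mathcal L(\zeta;\W)+o_P(1).
\]
\item[(iii)] Let the prior have a positive continuous density $\varpi$ on $\Theta$. The total variation distance between the exact posterior of $(h,\zeta)$ and
\[
\mathrm N_{\mathbb H}(J^{-1}\Delta_t,J^{-1})\otimes\Pi_\infty(\,\cdot\mid\W)
\]
tends to zero in probability. Here $\mathrm N_{\mathbb H}$ is the normal law conditioned on $\mathbb H$, and $\Pi_\infty$ has density proportional to $\mathcal L(\zeta;\W)\varpi(\theta(0,\zeta))$ on $\mathcal Z$.
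\end{itemize}
If $\alpha_0=1$ and the prior instead has a positive continuous density on the face $\Theta\cap\{\alpha=1\}$, then (iii) holds with the coordinate $h_2$ deleted.
\end{theorem}

By (iii), posterior medians attain the rates in the table. By (ii), alternatives at these distances are contiguous, so no estimator improves on the rates locally uniformly. By (i), even the infinite graph sequence gives no consistent estimator of $\xi$. In the region $\tau<\alpha/2$ it gives none of $\tau$, and hence none of $\eta$.

For $\alpha_0=1$ and $\tau_0>1/2$, Gauss's hypergeometric sum gives
\[
J=c_0\begin{pmatrix}S&0&0\\0&S&(1-\tau_0)S^{\tau_0}\\[2pt]
0&(1-\tau_0)S^{\tau_0}&(1-\tau_0)^2\dfrac{\Gamma(2\tau_0-1)}{\Gamma(\tau_0)^2}S^{2\tau_0-1}\end{pmatrix}.
\]
The efficient information for $h_2$ is then $c_0S\{1-\Gamma(\tau_0)^2/\Gamma(2\tau_0-1)\}$, compared with $c_0S$ when $\tau_0<1/2$. A value of $\tau$ near one, which \citet{Kilian2026} recommends for simulation, is thus costly when it has to be estimated. At $\tau_0=0.95$ the factor in braces is less than $1/200$.

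\subsection{Testing for extreme sparsity}

\begin{corollary}\label{cor:test}
Assume \eqref{eq:truth}.
\begin{itemize}
\item[(i)] Let $\mathrm{BF}_t$ be the Bayes factor of the face $\{\alpha=1\}$ against $\Theta$, with priors as in Theorem~\ref{thm:bvm}. If $\alpha_0=1$, then $\log\mathrm{BF}_t=\frac12\log t+O_P(1)$. If $\alpha_0<1$, then $\mathrm{BF}_t=O_P(t^{-p})$ for every $p$.
\item[(ii)] If $\alpha_0=1$ and $\tau_0<1/2$, then
\[
T_t:=\frac{N_t-F_{t,1}-N_t/\log\hl}{\sqrt{N_t-F_{t,1}}}=-\frac{\Delta_{t,2}}{\sqrt{c_0S}}+o_P(1)\ \Longrightarrow\ \mathrm N(0,1).
\]
Under the alternative $\alpha=1-u/\sqrt t$, with $\gamma,\tau,\xi$ unchanged, $T_t$ converges in law to $Z+u\sqrt{c_0S}$, where $Z$ is standard normal and independent of $S$.
\end{itemize}
\end{corollary}

In case (ii), the score test of extreme sparsity amounts to comparing the proportion of vertices of degree at least two with $1/\log\hl$.

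\section{Conclusion}

For regular classes of rate measures, the corrected degrees of a multigraph carry asymptotically all its information, through the explicit likelihood \eqref{eq:Lambda}. In the RapidBeta family, off the line $\tau=\alpha/2$, this determines which parameters can be learned and how fast.

Some questions remain. Theorem~\ref{thm:main} has no rate, and convergence may be slow for extremely sparse networks. Its guarantee for the approximate posterior is an average over the prior, whereas Theorem~\ref{thm:bvm} concerns the exact posterior at a fixed parameter. We have not treated the critical line, or data in which multiple edges have been merged.

\begin{thebibliography}{99}\small
\bibitem[A\"it-Sahalia and Jacod(2012)]{AitSahalia2012} Y. A\"it-Sahalia and J. Jacod. Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.} 40, 2012.
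\bibitem[Barbour et~al.(1992)]{Barbour1992} A. D. Barbour, L. Holst and S. Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.
\bibitem[Brown(1971)]{Brown1971} M. Brown. Discrimination of Poisson processes. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem[Cai et~al.(2016)]{Cai2016} D. Cai, T. Campbell and T. Broderick. Edge-exchangeable graphs and sparsity. \emph{NeurIPS} 29, 2016.
\bibitem[Caron and Fox(2017)]{Caron2017} F. Caron and E. Fox. Sparse graphs using exchangeable random measures. \emph{J. R. Stat. Soc. B} 79, 2017.
\bibitem[Crane and Dempsey(2018)]{Crane2018} H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem[Eriksson(2025)]{Eriksson2025} E. Eriksson. Edge exchangeable graphs: connectedness, Gaussianity and completeness. arXiv:2501.09511.
\bibitem[Franssen and van der Vaart(2022)]{Franssen2022} S. Franssen and A. van der Vaart. Empirical and full Bayes estimation of the type of a Pitman--Yor process. arXiv preprint, 2022.
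\bibitem[Gnedin et~al.(2007)]{Gnedin2007} A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes. \emph{Probab. Surv.} 4, 2007.
\bibitem[James et~al.(2009)]{James2009} L. F. James, A. Lijoi and I. Pr\"unster. Posterior analysis for normalized random measures with independent increments. \emph{Scand. J. Stat.} 36, 2009.
\bibitem[Janson(2018)]{Janson2018} S. Janson. On edge exchangeable random graphs. \emph{J. Stat. Phys.} 173, 2018.
\bibitem[Jensen(1902)]{Jensen1902} J. L. W. V. Jensen. Sur une identit\'e d'Abel et sur d'autres formules analogues. \emph{Acta Math.} 26, 1902.
\bibitem[Kilian(2026)]{Kilian2026} V. Kilian. A generative model for extremely sparse edge-exchangeable networks. arXiv:2606.22105.
\bibitem[Kilian et~al.(2025)]{Kilian2025} V. Kilian, B. Guedj and F. Caron. Rapidly varying completely random measures for modeling extremely sparse networks. arXiv:2505.13206.
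\bibitem[Koriyama et~al.(2022)]{Koriyama2022} T. Koriyama, T. Matsuda and F. Komaki. Asymptotic analysis of parameter estimation for the Ewens--Pitman partition. arXiv preprint, 2022.
\bibitem[Le Cam and Yang(1988)]{LeCam1988} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 1988.
\bibitem[Li and Campbell(2021)]{Li2021} X. Li and T. Campbell. Truncated simulation and inference in edge-exchangeable networks. \emph{Electron. J. Stat.} 15, 2021.
\bibitem[McDiarmid and Reed(2006)]{McDiarmid2006} C. McDiarmid and B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. \emph{Random Structures Algorithms} 29, 2006.
\bibitem[Naulet et~al.(2024)]{Naulet2024} Z. Naulet, J. Rousseau and F. Caron. Asymptotic analysis of statistical estimators related to multigraphex processes under misspecification. \emph{Bernoulli} 30, 2024.
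\bibitem[Ross(2011)]{Ross2011} N. Ross. Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 2011.
\bibitem[van der Vaart(1998)]{vdV1998} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix

\section{Notation and background results}

For measures, $\|\cdot\|$ is the $L^1$ norm, so $d_{\rm TV}=\|\cdot\|/2$. Stable convergence $X_t\to X$ means that $\E[f(\W)\varphi(X_t)]\to\E[f(\W)\varphi(X)]$ for all bounded measurable $f$ and bounded continuous $\varphi$. The positive constants $C,c'$ may change from line to line. We write $w_{(3)}$ for the third largest weight. Besides standard moment inequalities, we use four results.

\begin{itemize}
\item[(F1)] A sum of independent Bernoulli variables with parameters at most $p$ is within total variation distance $p$ of the Poisson law with the same mean. If $X^*$ is a size-biased version of a nonnegative integer variable $X$, the corresponding distance for $X$ is at most $\E|X+1-X^*|$ \citep{Barbour1992,Ross2011}.
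\item[(F2)] For $x\ge0$ and $0\le\rho<1$, we have $\sum_{n\ge0}p_n(x+\rho n)=1/(1-\rho)$ \citep{Jensen1902}.
\item[(F3)] Consider two Poisson processes, on a discrete or continuous space, with positive intensities $f,f'$, and put $H^2=\int(\sqrt f-\sqrt{f'})^2$. Their Hellinger affinity is $e^{-H^2/2}$, so their $L^1$ distance is at most $2H$. Their laws are equivalent if $H<\infty$ \citep{Brown1971}.
\item[(F4)] Let $X\ge0$ be an increasing function of independent Bernoulli variables. Suppose that setting one variable to zero lowers $X$ by at most one, and that these decrements sum to at most $kX$, where $k\ge1$. Then $\PP(|X-\E X|\ge u)\le2\exp\{-u^2/(2k(\E X+u))\}$ \citep{McDiarmid2006}. Countably many variables with summable means are covered by passing to the limit.
\end{itemize}

\section{Main lemmas}

In this section and the next, all estimates are uniform over the regular class $\N$.

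\begin{lemma}\label{lem:reg}
As $\lambda\to\infty$:
\begin{itemize}
\item[(a)] $\psi(\lambda)=o(\lambda)$;
\item[(b)] $\lambda\Phi_k(\lambda)=(1+o(1))\nu(k/\lambda)$, uniformly for $k/\lambda$ in a compact subset of $(0,1)$;
\item[(c)] for $1\le k\le\lambda/4$, we have $\Phi_k(\lambda)\ge\lambda^{-C}$ and $|\lambda\Phi_k'(\lambda)|\le C\Phi_k(\lambda)$;
\item[(d)] there is $k_1$ such that $|\log(\Phi_{k+1}(\lambda)/\Phi_k(\lambda))|\le C/k$ for $k_1\le k\le\lambda/4$.
\end{itemize}
\end{lemma}

\begin{proof}
By (R1), the functions $\log\nu$ are uniformly Lipschitz on compact subsets of $(0,1)$. Conditions (R2) and (R3) then bound $\nu$ above and below on these sets. It follows that $\int w\nu\le C$, and that $\nu(w)\ge c'w^C$ on $(0,1/2]$.

Part (a) follows from $\psi(\lambda)\le\lambda\int_0^aw\nu+\nu((a,1))$. For (b), the function $w\mapsto\lambda p_k(\lambda w)$ is a probability density on $(0,\infty)$, and it is at most $we^{-c'\lambda}$ outside any fixed neighbourhood of $k/\lambda$.

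The lower bound in (c) follows by integrating over $\lambda w\in[k,k+1]$. Next,
\begin{equation}\label{eq:deriv}
\lambda\Phi_k'(\lambda)=k\Phi_k-(k+1)\Phi_{k+1}=\int_0^1w\nu(w)\,\partial_w[p_k(\lambda w)]\dd w .
\end{equation}
Integrate by parts on $(0,1/2]$, where $|(w\nu)'|\le C\nu$. The boundary term at zero vanishes because $\liminf_{w\downarrow0}w^2\nu(w)=0$. The boundary term at $1/2$ and the integral over $(1/2,1)$ are $O(e^{-c'\lambda})$. This proves (c). Finally, \eqref{eq:deriv} gives $(k+1)\Phi_{k+1}/(k\Phi_k)=1+O(1/k)$, which proves (d).
\end{proof}

\begin{lemma}\label{lem:est}
There are variables $V_t$ such that, on the event $\{V_t\le\sqrt t\}$,
\begin{gather*}
\min_i(N_t^{(e)}-d_i)\ge tw_{(3)}^2/2,\\
\sum_i|b_i-tw_i^2|+\max_i|\hat d_i-tSw_i|+|\hl-tS|\le V_t\sqrt t .
\end{gather*}
For each $p$, $\E[V_t^p\mid\W]$ is bounded by a polynomial in $S$ and $1/w_{(3)}$ that does not depend on $t$ or $\nu$. In particular, $V_t$ is uniformly tight.
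\end{lemma}

\begin{proof}
A bar denotes expectation given $\W$. Using Euclidean norms for vectors and arrays, put
\[
Y=t^{-1/2}\big(|N^{(e)}_t-\bar N^{(e)}_t|+\|d-\bar d\|_2+\|M-\bar M\|_2\big).
\]
Each difference is a sum of $t$ conditionally i.i.d.\ centred vectors. Before centring, each vector has norm at most twice the number of edges in one step. The Marcinkiewicz--Zygmund inequality in Hilbert space gives $\E[Y^p\mid\W]\le C_p(1+S^{2p})$.

Let $U_i=\sum w_jw_k$, summed over pairs $j<k$ that avoid $i$. Then $U_i\ge w_{(3)}^2$ and $|N_t^{(e)}-d_i-tU_i|\le Y\sqrt t$. This gives the first claim when $2Y/w_{(3)}^2\le\sqrt t$.

The numerator of $b_i$ is $A_i=(d_i^2-\sum_jM_{ij}^2)/2$, and $t^2w_i^2U_i=(\bar d_i^2-\sum_j\bar M_{ij}^2)/2$. By Cauchy--Schwarz,
\[
\sum_i|A_i-t^2w_i^2U_i|\le CY\sqrt t\,(tS^2+Y\sqrt t).
\]
Hence $\sum_i|b_i-tw_i^2|\le CY(S^2+Y)\sqrt t/w_{(3)}^2$. The total rounding error in \eqref{eq:stats} is at most $\sum_i\sqrt{b_i}\le2N_t^{(e)}/(\sqrt t\,w_{(3)})$.

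Since $\bar d_i+tw_i^2=tSw_i$, these bounds control both $\max_i|\hat d_i-tSw_i|$ and $|\sum_i\hat d_i-tS^2|$. Also $|\hl-tS|\le|\sum_i\hat d_i-tS^2|/S$. We can therefore take $V_t$ to be a polynomial in $Y$, $S$ and $1/w_{(3)}$. Tightness follows from $\E S\le C$ and (R3).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We give the statistician additional data, approximate the likelihood of the enlarged observation, and show that the approximation depends on $\nu$ essentially only through $\Lambda_t$.

Fix $0<\varepsilon<1/(k_1+1)$. Choose $\sigma_0<1/16$ so that, with probability at least $1-\varepsilon$, we have $S\le1/\sigma_0$ and at least three weights lie in $I=(\sigma_0,1/2)$. For $a<\sigma_0$, call a vertex a \emph{hub} if its weight exceeds $a$, and \emph{light} otherwise. Let $B$ be the set of hub weights, $S_B$ their sum, and $R=S-S_B$. By (R2), $\E R$ is as small as we wish when $a$ is small. We fix $a$ sufficiently small in terms of $\varepsilon$ and $\sigma_0$, and then let $t\to\infty$. Constants in $O(\varepsilon)$ depend only on $\N$.

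\paragraph{The enlarged observation.}
Add $l_i\sim\Poi(tw_i^2/2)$ loops at each light vertex, independently, and mark each hub with its weight. Call the resulting unlabelled object $O$. It determines $\G_t$. Let $P$ be the joint law of $(\W,O)$. For light vertices put $d_i^+=d_i+2l_i$. Let $F_k$ count the light vertices with $d_i^+=k$, and let $D=\sum_{k\ge1}kF_k$.

Define $P'$ by making $M_{ij}$ Poisson with mean $tw_iw_j$ whenever $i$ or $j$ is light. Given $\W$, (F1) bounds the change in total variation by $RS$. Hence $\|P-P'\|=O(\varepsilon)$.

Under $P'$ and given $\W$, there are $D_1\sim\Poi(tS_BR)$ edges with one light end and, independently, $D_2\sim\Poi(tR^2/2)$ edges with two light ends. Each light end chooses vertex $i$ independently with probability $w_i/R$. Thus, given $D=D_1+2D_2$, the light degrees are multinomial. Moreover, the probability of a labelled configuration depends on the light weights only through
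\[
e^{-tS_BR-tR^2/2}\prod_{i\text{ light}}w_i^{d_i^+}.
\]
It follows that the law of $O$ given $(\W,F)$ depends only on $(B,F)$.

\paragraph{An observable scale.}
Let $\lambda=\lambda(S_B,D)$ be the positive root of
\begin{equation}\label{eq:lambda}
\lambda^2-tS_B\lambda=tD .
\end{equation}
It increases in $D$ with slope at most $1/S_B$, and it equals $tS$ when $D$ equals its conditional mean $\bar D=tSR$. In particular $\lambda=tS+O_P(\sqrt t)$ on $\{S_B\ge\sigma_0\}$.

Define a measure $Q=Q_\nu$ from $P'$ by replacing the conditional probability of $D$ given $\W$ with $p_D(\lambda(S_B,D)R)$, and restricting to
\[
\Omega_0=\{B\cap I\ne\emptyset,\ \ S_B\le1/\sigma_0,\ \ D/\lambda\le S_B/4\}.
\]
On $\Omega_0$ we have $\sigma_0t\le\lambda\le2t/\sigma_0$. We claim that
\begin{equation}\label{eq:PQ}
\|P-Q\|=O(\varepsilon)+o(1).
\end{equation}

Condition on $\W$. A size-biased version of $D$ is obtained by adding $2$ with probability $R/S$, and $1$ otherwise. By (F1), $D$ is within total variation distance $R/S$ of $\Poi(\bar D)$. Now suppose that $\rho=R/S_B\le1/2$. The number $\lambda R$ lies between $\bar D$ and $\bar D+\rho(D-\bar D)$, and $p_D(\cdot)$ is unimodal with mode $D$. Therefore
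\[
p_D(\bar D)\le p_D(\lambda R)\le p_D\big((1-\rho)\bar D+\rho D\big).
\]
By (F2),
\begin{equation}\label{eq:abel}
\sum_{D\ge0}\big|p_D(\lambda(S_B,D)R)-p_D(\bar D)\big|\le\frac{\rho}{1-\rho}\le2\rho .
\end{equation}
If instead $R>S_B/2$, then $\Omega_0$ allows only $O(t)$ values of $D$. Each satisfies $D\le\lambda R/2$, so $p_D(\lambda R)\le e^{-c't}$. Finally, $P'(\Omega_0^c\cup\{R>S_B/2\})=O(\varepsilon)+o(1)$, because $D/\lambda=\lambda/t-S_B=R+o_P(1)$. This proves \eqref{eq:PQ}.

\paragraph{The likelihood under $Q$.}
For a deterministic $\lambda$, let $P^\lambda$ be the model in which the light vertices have independent $\Poi(\lambda w_i)$ degrees given their weights. By the marking theorem, its counts $F_k$ are independent Poisson variables with means $\Phi_k^a(\lambda)=\int_0^ap_k(\lambda w)\nu(w)\dd w$. A Poisson total split multinomially gives independent Poisson counts. Consequently
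\begin{equation}\label{eq:Qlaw}
Q(\mathrm dB,F)=\mathbf 1_{\Omega_0}\,\PP_\nu(\mathrm dB)\,P^{\lambda(S_B,D)}(F),
\end{equation}
and the law of $O$ given $(B,F)$ does not involve $\nu$.

By Mecke's formula, the law of $S_B$ restricted to $\{B\cap I\ne\emptyset\}$ has a density bounded by $\sup_I\nu$. For fixed $D$, equation \eqref{eq:lambda} gives
\begin{equation}\label{eq:change}
S_B=\frac\lambda t-\frac D\lambda,\qquad\frac{\mathrm dS_B}{\mathrm d\lambda}=\frac1t+\frac D{\lambda^2}\le\frac2t .
\end{equation}
Change variables for each $F$, and then sum over $F$. For every $f\ge0$ we obtain
\begin{equation}\label{eq:dom}
\int f(\lambda,F)\dd Q\le C_\varepsilon\sup_{\sigma_0t\le\lambda\le2t/\sigma_0}\E^\lambda f(\lambda,F).
\end{equation}
This bound lets us treat the data-dependent $\lambda$ as deterministic in error terms.

\paragraph{A good set.}
Put $k_\lambda=\lfloor(1-\delta)a\lambda\rfloor$. Let $\Omega\subset\Omega_0$ be the set of values of $O$ for which
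\begin{enumerate}
\item $|B|\le A$, $B\subset(a,1-\delta)$, and $d_i^+\le k_\lambda$ for all light $i$;
\item $|\hl-\lambda|\le A\sqrt t$, and $|\hat d_i-\lambda w_i|\le A\sqrt t$ for all hubs;
\item $\sum_{i\text{ light}}(2l_i+b_i)/(d_i+1)\le\varepsilon$.
\end{enumerate}
This set does not depend on $\nu$. We check that $P(\Omega^c)=O(\varepsilon)+o(1)$ when $\delta$ is small and $A$ is large, both chosen after $a$.

For item 1, weights in $((1-2\delta)a,a]\cup[1-\delta,1)$ are unlikely, $\E|B|$ is bounded, and $\sum_{i\text{ light}}(d_i^+-tSw_i)^2$ has conditional mean at most $2tS^2$. Item 2 follows from Lemma~\ref{lem:est}. For item 3, the inequality $\E[1/(1+\Poi(x))]\le1/x$ shows that the sum involving the $l_i$ has conditional $P'$-mean at most $R/S_B$. On the event of Lemma~\ref{lem:est}, the sum involving the $b_i$ is at most $\sum_{i\text{ light}}d_i/(tw_{(3)}^2)$, whose conditional mean is at most $RS/w_{(3)}^2$. Both are small by the choice of $a$.

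For $k\le k_\lambda$ we have $0\le\Phi_k-\Phi_k^a\le e^{-c't}$ and $\Phi_k\ge t^{-C}$. There are $O(t)$ light vertices of positive degree, and $\nu((a,1))+\sum_k\Phi_k^a=\psi(\lambda)+o(1)$. Hence \eqref{eq:Qlaw} yields a measure $\mu^O$ on $\Omega$, not depending on $\nu$, for which the marginal of $O$ satisfies
\begin{equation}\label{eq:oracle}
\mathbf 1_\Omega\dd Q_\nu=(1+o(1))\,e^{-\psi(\lambda)}\prod_{w\in B}\nu(w)\prod_{k\le k_\lambda}\Phi_k(\lambda)^{F_k}\dd\mu^O,
\end{equation}
uniformly on $\Omega$. The same bounds have a second use. If $f$ depends only on $\lambda$ and $(F_k)_{k\le k_\lambda}$, the expectation in \eqref{eq:dom} is at most $1+o(1)$ times its value when these counts have means $\Phi_k(\lambda)$. We use \eqref{eq:dom} in this form below.

\paragraph{Removing the additional data.}
We compare \eqref{eq:oracle} with $\Lambda_t$ on $\Omega$.

First, Lemma~\ref{lem:reg}(b) shows that each hub contributes $\Phi_{\hat d_i}(\hl)=(1+o(1))\nu(w_i)/\hl$ to $\Lambda_t$.

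Second, item 3 forces $l_i=\lfloor b_i\rfloor=0$ for light vertices with $d_i\le k_1$. Together with Lemma~\ref{lem:reg}(d), it shows that replacing all light $\hat d_i$ by $d_i^+$ multiplies $\Lambda_t$ by $e^{O(\varepsilon)}$.

Third, with $k_\lambda$ held fixed, the derivative of $\sum_{k>k_\lambda}\Phi_k(\lambda')$ in $\log\lambda'$ is $(k_\lambda+1)\Phi_{k_\lambda+1}(\lambda')$. This is bounded by Lemma~\ref{lem:reg}(b), so the sum changes by $o(1)$ between $\lambda$ and $\hl$.

Combining these three facts gives
\begin{equation}\label{eq:compare}
\hl^{|B|}\Lambda_t(\nu)\dd\mu^O=e^{O(\varepsilon)+o(1)}\,X\big(\log(\hl/\lambda)\big)\,\mathbf 1_\Omega\dd Q_\nu,
\end{equation}
where
\[
X(u)=\prod_{k\le k_\lambda}e^{\Phi_k(\lambda)-\Phi_k(\lambda e^u)}\Big(\frac{\Phi_k(\lambda e^u)}{\Phi_k(\lambda)}\Big)^{F_k}.
\]
For fixed $\lambda$ and independent $F_k\sim\Poi(\Phi_k(\lambda))$, the variable $X(u)$ is a likelihood ratio. Thus $\E|X'(u)|$ is the mean absolute score at $\lambda e^u$. By Lemma~\ref{lem:reg}(c), it is at most $C\psi(\lambda e^u)^{1/2}$. Integrating in $u$ and using Lemma~\ref{lem:reg}(a), we get, for every fixed $A'$,
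\[
\E\sup_{|u|\le A'/\sqrt t}|X(u)-1|\le CA'\sqrt{\psi(2\lambda)/t}\longrightarrow0 .
\]
By \eqref{eq:dom}, the factor $X$ in \eqref{eq:compare} tends to one in $L^1(\mathbf 1_\Omega Q_\nu)$. With \eqref{eq:PQ}, the law $P^O_\nu$ of $O$ therefore satisfies
\begin{equation}\label{eq:final}
\sup_{\nu\in\N}\big\|P_\nu^O-\Lambda_t(\nu)\,\hl^{|B|}\mu^O\big\|=O(\varepsilon)+o(1).
\end{equation}
Since $\Lambda_t$ is a function of $\G_t$, we may take $\mu_t$ to be the image of $\hl^{|B|}\mu^O$ under $O\mapsto\G_t$. Letting $\varepsilon$ decrease sufficiently slowly with $t$ proves the main assertion.

For (i), the measures $\Pi_t(\mathrm d\nu)P_{\nu,t}(G)$ and $\Pi_t(\mathrm d\nu)\mu_t(G)\Lambda_t(\nu;G)$ are at $L^1$ distance $o(1)$. The mean $L^1$ distance between their conditional laws given $G$ is at most twice this distance. For (ii), both $\mu_t\Lambda_t(\nu_t)/P_{\nu_t,t}-1$ and $\mu_t\Lambda_t(\nu_t')/P_{\nu_t,t}-\LR_t$ tend to zero in $L^1(P_{\nu_t,t})$, and $\LR_t$ is tight. \qed

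\section{Proof of Theorem~\ref{thm:info}}

We keep the construction of Appendix~\ref{app:main}, and let $t\to\infty$ before $\varepsilon\to0$. A tilde marks quantities computed from $\nu_t'$. By \eqref{eq:final}, the $L^1$ distance between the two laws of $\G_t$ differs by $O(\varepsilon)+o(1)$ from $\|\mathbf 1_\Omega(Q-\tilde Q)\|$. By \eqref{eq:compare} and Theorem~\ref{thm:main}(ii), $\LR_t-\mathrm d\tilde Q/\mathrm dQ$ tends to zero in probability in this iterated limit. Here $Q$ and $\tilde Q$ are viewed as measures on the values of $O$.

On $\Omega$, equation \eqref{eq:oracle} gives
\begin{equation}\label{eq:ratio}
\frac{\mathrm d\tilde Q}{\mathrm dQ}=(1+o(1))\Big[e^{-\sum_{k>k_\lambda}(\tilde\Phi_k-\Phi_k)}\prod_{w\in B}\frac{\nu_t'(w)}{\nu_t(w)}\Big]\prod_{k\le k_\lambda}e^{\Phi_k-\tilde\Phi_k}\Big(\frac{\tilde\Phi_k}{\Phi_k}\Big)^{F_k}.
\end{equation}
The bracket is bounded, since $\sum_{k>k_\lambda}\Phi_k\le\lambda\int w\nu/k_\lambda$, and likewise for $\tilde\Phi_k$. It tends to one if $\sum_{k>k_\lambda}g_{t,k}(\lambda/t)^2\to0$. Indeed, the exponent then vanishes by Cauchy--Schwarz. Also, Lemma~\ref{lem:reg}(b) and equicontinuity give $\nu_t'/\nu_t\to1$ uniformly on $[a,1-\delta]$.

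\paragraph{Parts (a) and (b).}
Let $X$ now denote the last product in \eqref{eq:ratio}. In case (a), apply \eqref{eq:dom} and (F3) to $|X-1|$. This gives $\|\mathbf 1_\Omega(Q-\tilde Q)\|\to0$. In case (b), the indices $k>k_\lambda$ contribute a bounded amount to $\|g_t\|_2^2$, so the remaining sum diverges. Applying \eqref{eq:dom} and (F3) to $\sqrt X$ shows that the affinity of $\mathbf 1_\Omega Q$ and $\mathbf 1_\Omega\tilde Q$ tends to zero.

\paragraph{The central limit theorem.}
Fix $K$. Under $P'$ and given $\W$ with $S_B>0$, the expected number of loops at light vertices with $d_i\le K$ is at most
\[
\sum_iw_i\cdot tw_i\,\PP\big(\Poi(tS_Bw_i)\le K\big).
\]
This tends to zero by dominated convergence. So on $\Omega$, outside a set of vanishing $P'$-measure, $F_k=F_{t,k}$ for all $k\le K$. By Lemma~\ref{lem:reg}, we also have $\Phi_k(\hl)-\Phi_k(\lambda)=O(\Phi_k/\sqrt t)=o(\sqrt{\Phi_k})$. It therefore suffices to study
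\[
Z^\lambda=\big((F_k-\Phi_k(\lambda))/\sqrt{\Phi_k(\lambda)}\big)_{k\le K}.
\]

Let $\varphi$ be bounded and uniformly continuous, with mean zero under the standard Gaussian law. Let $f_0$ be a bounded function of the weights above some fixed level. Such functions are dense in $L^1$ of the law of $\W$. Take $a$ below that level. By \eqref{eq:Qlaw},
\[
\int f_0\,\varphi(Z^\lambda)\dd Q=\int_{\sigma_0}^{1/\sigma_0}f(\sigma)H_t(\sigma)\dd\sigma,\qquad
H_t(\sigma)=\sum_F\mathbf 1_{D/\lambda\le\sigma/4}\,P^\lambda(F)\,\varphi(Z^\lambda),
\]
where $\lambda=\lambda(\sigma,D)$, and $f$ is bounded and does not depend on $t$. The function $H_t$ is uniformly bounded, by \eqref{eq:abel} and the estimate after it. To show that the integral tends to zero, we may thus assume that $f$ is continuous and supported in $[\sigma_0,1/\sigma_0]$. The change of variables \eqref{eq:change}, with $\lambda=zt$, turns the integral into
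\[
\int\E^{zt}\big[\varphi(Z^{zt})\,\chi\big(z,D/(zt)\big)\big]\dd z,\qquad\chi(z,r)=f(z-r)(1+r/z)\mathbf 1_{5r\le z}.
\]

Under $P^{zt}$ we have $D/(zt)\to R$ in probability, and $Z^{zt}$ is asymptotically standard normal. It is also asymptotically independent of $R$. To see this, remove the weights above a fixed small level. This changes $Z^{zt}$ with vanishing probability. The removed weights are independent of the others, and their sum approximates $R$ in $L^1$. The integrand therefore tends to zero for almost every $z$. It is bounded and supported in a fixed compact set, so the integral tends to zero. Letting $\varepsilon\to0$ proves stable convergence.

\paragraph{The expansion.}
The map $z\mapsto g(z)$ is a locally uniform limit of continuous $\ell^2$-valued maps. Hence $\sum_{k>K}g_{t,k}(z)^2\to0$ locally uniformly, as $t\to\infty$ and then $K\to\infty$. The bracket in \eqref{eq:ratio} therefore tends to one. By \eqref{eq:dom} and (F3), so does the product over $K<k\le k_\lambda$, in the same iterated limit. For each fixed $k$, Taylor's formula, $\Phi_k\to\infty$ and $\lambda/t\to S$ give
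\[
F_k\log(\tilde\Phi_k/\Phi_k)-(\tilde\Phi_k-\Phi_k)=g_k(S)Z^\lambda_k-\tfrac12g_k(S)^2+o_P(1).
\]
Letting $\varepsilon\to0$ last proves (c). \qed

\section{Proof of Theorem~\ref{thm:bvm}}

We combine a local expansion with tests against distant parameters, following the usual scheme \citep[Chapter 10]{vdV1998}. Write $L=\log t$ and $\omega(s)=s/\Gamma(1-s)\asymp s(1-s)$. Let $j=1$ if $\alpha_0<1$, and $j=2$ if $\alpha_0=1$. Then
\[
r_1^2=t^{\alpha_0}/L,\qquad r_2^2=t^{\alpha_0}L^{j-2},\qquad r_3^2=t^{2\tau_0-\alpha_0}L^j .
\]

The class $\{\nu_\theta:\theta\in\Theta\}$ is regular. Condition (R1) and the part of (R2) near one are immediate. For small $a$,
\[
\int_0^aw\nu_\theta\le C\int_0^1a^{1-s}\dd s,\qquad\nu_\theta((a,1/2))\ge c'a^{-\kappa/2}.
\]
The second bound shows that $1/w_{(3)}$, like $S$, has all its moments bounded uniformly on $\Theta$.

Let $\nu^\circ_\theta(w)=c\int_\tau^\alpha\omega(s)w^{-1-s}\dd s$ on $(0,\infty)$. On $(0,1/2]$ we have $|\nu_\theta-\nu_\theta^\circ|\le Cw\nu^\circ_\theta$, and both measures have bounded mass elsewhere. Thus $\|\nu_\theta-\nu_\theta^\circ\|\le C$, and
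\begin{equation}\label{eq:ideal}
\sum_{k\ge1}|\Phi_k(\lambda)-\Phi_k^\circ(\lambda)|\le C,\qquad\Phi_k^\circ(\lambda)=c\int_\tau^\alpha\lambda^s\pi_k(s)\dd s .
\end{equation}

\subsection{Local perturbations}

\begin{lemma}\label{lem:local}
Let $\zeta_0$ be the true value of $\zeta$ and let $h\in\mathbb H$. For $\nu=\nu_{\theta_0}$ and $\nu_t'=\nu_{\theta(h,\zeta_0)}$, the hypotheses of Theorem~\ref{thm:info}(c) hold with $g=\sum_ih_ig^{(i)}$.
\end{lemma}

\begin{proof}
We differentiate in the coordinates $(\gamma,\alpha,\tau)$ along the segment from $0$ to $h$, with $\lambda=zt$. On this segment $c\to c_0$, $t^\alpha\sim t^{\alpha_0}$ and $t^\tau\sim t^{\tau_0}$.

\emph{Fixed $k$.} We have
\[
\partial_\gamma\Phi_k^\circ=\Phi_k^\circ,\qquad
\partial_\alpha\Phi_k^\circ=c\lambda^\alpha\pi_k(\alpha)-L\Phi_k^\circ,\qquad
\partial_\tau\Phi_k^\circ=-c\lambda^\tau\pi_k(\tau).
\]
Integration by parts gives
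\[
\Phi_k^\circ=c\lambda^\alpha\Big(\frac{\pi_k(\alpha)}{\log\lambda}-\frac{\pi_k'(\alpha)}{\log^2\lambda}+O(L^{-3})\Big).
\]
If $\alpha_0<1$ or $k=1$, then $\Phi_k^\circ\sim c_0\lambda^{\alpha_0}\pi_k(\alpha_0)/L$ and $\partial_\alpha\log\Phi_k^\circ\to\log z+\pi_k'(\alpha_0)/\pi_k(\alpha_0)$. If $\alpha_0=1$ and $k\ge2$, then $\pi_k(\alpha)=O(t^{-1/2})$ and $\pi_k'(1)=-1/(k(k-1))$. In that case
\[
\Phi_k^\circ\sim\frac{c_0\lambda}{L^2k(k-1)},\qquad\partial_\alpha\log\Phi_k^\circ\sim-L .
\]
In all cases $\Phi_k^\circ\to\infty$. Dividing the three derivatives by $r_i\sqrt{\Phi_k^\circ}$ gives the limits \eqref{eq:g1} and \eqref{eq:g2}. By \eqref{eq:ideal}, this proves that each coordinate $g_{t,k}$ converges.

\emph{Large $k$.} By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\sum_{k>K}g_{t,k}(z)^2\le4\int_0^1\PP\big(\Poi(\lambda w)>K\big)\big(\sqrt{\nu_t'}-\sqrt\nu\big)^2\dd w .
\end{equation}
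The range $w>1/2$ contributes $o(1)$, since the derivatives of $\log\nu_\theta$ are $O(L)$ there. For $w\le1/2$, put $y=\log(1/w)$, $x=tw$ and $q=1+|\log x|$. Then $y/L+L/y\le Cq$, and uniformly on $\Theta$,
\begin{equation}\label{eq:size}
\nu_\theta(w)\asymp w^{-1-\alpha}\int_0^{\alpha-\tau}\omega(\alpha-u)e^{-uy}\dd u\asymp w^{-1-\alpha}\Big(\frac{1-\alpha}y+\frac1{y^2}\Big).
\end{equation}
On the segment this gives $\nu_\theta(w)\dd w\le Ct^{\alpha_0}L^{-j}q^2x^{-1-\alpha}\dd x$. Moreover
\[
\partial_\alpha\log\nu_\theta=\frac{\omega(\alpha)}{\int_0^{\alpha-\tau}\omega(\alpha-u)e^{-uy}\dd u}-L .
\]
This equals $y-L+O(1)=O(q)$ if $\alpha_0<1$, and it is $O(y+L)=O(Lq)$ if $\alpha_0=1$. Finally, \eqref{eq:size} gives $(\partial_\tau\nu_\theta)^2/\nu_\theta\le Cw^{-1-(2\tau-\alpha)}y^j$.

Thus, for each coordinate $h_i$,
\[
\frac{(\partial_{h_i}\nu_\theta)^2}{\nu_\theta}\dd w\le Cq^4x^{-1-\beta}\dd x ,
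\]
where $\beta=\alpha$ for $i=1,2$ and $\beta=2\tau-\alpha$ for $i=3$. These exponents stay in a compact subset of $(0,1]$. Integrate along the segment and use $\PP(\Poi(zx)>K)\le C\min(1,x^2)$. By dominated convergence, \eqref{eq:tail} tends to zero as $t\to\infty$ and then $K\to\infty$, locally uniformly in $z$.
\end{proof}

\paragraph{Proof of (i).}
Changing $\xi$ changes $\log\nu_\theta$ by $O(w)$ near zero, so it gives a finite Hellinger distance. By \eqref{eq:size}, changing $\tau$ to $\tau'$ contributes at most a constant plus
\[
C\int_0^{1/2}w^{-1+\alpha_0-2\max(\tau,\tau')}\log^2(1/w)\dd w
\]
to the squared distance. This is finite when $\tau,\tau'<\alpha_0/2$. Now apply (F3).

\paragraph{Proof of (ii).}
The timestamped graphs generate a filtration. By Lemma~\ref{lem:est}, $\W$ is measurable with respect to its completed limit. Martingale convergence gives
\begin{equation}\label{eq:mart}
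\LR_t\big(\theta(0,\zeta),\theta_0\big)\to\mathcal L(\zeta;\W)\qquad\text{a.s.}
\end{equation}
Define $\Delta_{t,i}=\sum_{k\le K_t}g_k^{(i)}(S)Z_{t,k}$, with $Z_{t,k}$ computed at $\theta_0$. By Theorem~\ref{thm:info}(c) and a diagonal argument, we can let $K_t\to\infty$ so slowly that the part of this sum with $k>K$ vanishes in probability as $t\to\infty$ and then $K\to\infty$. Then $\Delta_t\to J^{1/2}Z$ stably.

Apply Lemma~\ref{lem:local} and Theorem~\ref{thm:info}(c) with $\theta(0,\zeta)$ as the true parameter. The vectors $g^{(i)}$ in use do not depend on $\zeta$. By \eqref{eq:ideal}, varying $\zeta$ in $\mathcal Z$ changes each $\Phi_k$ by $o(\sqrt{\Phi_k})$, so it changes each $Z_{t,k}$ by $o_P(1)$. By (i), convergence in probability is the same under $\theta(0,\zeta)$ and $\theta_0$. Hence
\[
\log\LR_t\big(\theta(h,\zeta),\theta(0,\zeta)\big)=h^\top\Delta_t-\tfrac12h^\top Jh+o_P(1).
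\]
Combining this with \eqref{eq:mart} proves (ii).

\subsection{Distant parameters}

Let $N_{t,k}$ be the number of vertices of degree at least $k$, and put
\[
m_k^\theta(\lambda)=\sum_{n\ge k}\Phi_n^\circ(\lambda)=c\int_\tau^\alpha\lambda^s\prod_{n=1}^{k-1}\Big(1-\frac sn\Big)\dd s .
\]

\begin{lemma}\label{lem:conc}
For every $p$ and all large $t$, uniformly in $\theta\in\Theta$, $k\le4$ and $1\le x\le t$,
\[
\PP_\theta\Big(|N_{t,k}-m_k^\theta(\hl)|>x\sqrt{m_k^\theta(\hl)}\Big)\le C_px^{-p}.
\]
\end{lemma}

\begin{proof}
Write $O_*(1)$ for a variable all of whose moments are bounded uniformly in $t$ and $\theta$. For large $t$ we have $1\le m_k(t)\le Ct$. Also, $m_k(zt)/m_k(t)$ lies between $1$ and $z$.

Deleting an edge lowers $N_{t,k}$ by at most $2$, and these decrements sum to at most $kN_{t,k}$. Applying (F4) to $N_{t,k}/2$, given $\W$, we get
\[
N_{t,k}-\E[N_{t,k}\mid\W]=O_*(1)\big(1+\E[N_{t,k}\mid\W]\big)^{1/2}.
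\]

By (F1), the conditional law of $d_i$ is within $w_i$ of $\Poi(tw_i(S-w_i))$. The derivative of $\PP(\Poi(v)\ge k)$ in $\log v$ is $kp_k(v)\le k$. So raising the mean to $tSw_i$ changes this probability by at most $kw_i/w_{(3)}$. Therefore
\[
\E[N_{t,k}\mid\W]=U(tS)+O_*(1),\qquad U(\lambda)=\sum_i\PP\big(\Poi(\lambda w_i)\ge k\big).
\]

By \eqref{eq:ideal}, $\E U(\lambda)=m_k(\lambda)+O(1)$. Let $\tilde U(u)=U(te^u)-\E U(te^u)$. Both $\tilde U(u)$ and $\tilde U'(u)$ are centred Poisson integrals of functions bounded by $k$, with variance at most $k^2\E U(te^u)$. Their $L^{2p}$ norms are thus at most $C_pe^{|u|/2}\sqrt{m_k(t)}$. By the inequalities of Minkowski and H\"older,
\[
\|\tilde U(\log S)\|_p\le C_p\sqrt{m_k(t)}\Big(1+\int_{\mathbb R}e^{|u|/2}\,\PP(|\log S|\ge|u|)^{1/(2p)}\dd u\Big).
\]
The integral is bounded because $S$ and $1/S$ are $O_*(1)$. Hence $N_{t,k}=m_k(tS)+O_*(1)\sqrt{m_k(t)}$.

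By Lemma~\ref{lem:est}, outside an event of probability $O(t^{-p})$, the ratio $\hl/(tS)$ lies in $[1/2,2]$ and equals $1+O_*(1)/\sqrt t$. Since $m_k(t)\le Ct$, we may replace $tS$ by $\hl$ at the same order of error. Markov's inequality finishes the proof.
\end{proof}

The next lemma uses annihilating polynomials, as in Prony's method for sums of exponentials. Put
\[
v_1=t^{\alpha_0}/L,\qquad v_2=v_3=v_4=t^{\alpha_0}/L^j,\qquad e_t=L\sqrt{v_2}.
\]
Then $m_k^{\theta_0}(t)\asymp v_k$, $r_2=t^{\alpha_0}/e_t$ and $r_3=Lt^{\tau_0}/e_t$.

\begin{lemma}\label{lem:ident}
There is $\delta_0>0$ such that the following holds for each $A\ge1$, some $C=C(A)$, and all large $t$. Suppose that $\theta\in\Theta$, $\lambda\in[t/A,At]$, $1\le x\le t^{\delta_0}$, and
\[
|m_k^\theta(\lambda)-m_k^{\theta_0}(\lambda)|\le x\sqrt{v_k}\qquad(k\le4).
\]
Then $|h(\theta)|\le Cx$. If $\tau_0<\alpha_0/2$, then also $t^\tau\le Cxe_t$.
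\end{lemma}

\begin{proof}
Take $\delta_0<\alpha_0/4$, and also $\delta_0<\tau_0-\alpha_0/2$ if this number is positive. The case $k=1$ gives $c\lambda^\alpha\sim c_0\lambda^{\alpha_0}$, so $\alpha\to\alpha_0$. Thus $\tau$ and $\tau_0$ are at distance at least $\kappa/2$ from $\alpha$ and $\alpha_0$.

For a polynomial $q$ of degree at most three with bounded coefficients, put
\[
[q]=c\,q(\alpha)\lambda^\alpha-c\,q(\tau)\lambda^\tau-c_0q(\alpha_0)\lambda^{\alpha_0}+c_0q(\tau_0)\lambda^{\tau_0}.
\]
The first two terms equal $c\int_\tau^\alpha\lambda^s(q\log\lambda+q')\dd s$, and similarly for the last two. Expand $q\log\lambda+q'$ in the basis $\prod_{n<k}(1-s/n)$, $k\le4$. All coefficients are $O(L)$, and the first equals $q(1)\log\lambda+q'(1)$. Considering $\alpha_0<1$ and $\alpha_0=1$ separately, we obtain in both cases
\[
|[q]|\le Cx\big(e_t+|q(\alpha_0)|\,t^{\alpha_0}/r_1\big).
\]
We make four choices of $q$.

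For $q=(s-\alpha)(s-\tau)(s-\tau_0)$, we have $[q]=-c_0q(\alpha_0)\lambda^{\alpha_0}$. Since $x/r_1\to0$, this gives $|\alpha-\alpha_0|\le Cx/r_2$.

For $q=(s-\tau)(s-\tau_0)$, using $r_1\le r_2$, we get $|\log(c\lambda^\alpha/(c_0\lambda^{\alpha_0}))|\le Cx/r_1$. Hence $|\gamma-\gamma_0|\le Cx/r_1$ and $|\log(c/c_0)|\le CxL/r_1$.

For $q=(s-\alpha)(s-\alpha_0)$, we get
\begin{equation}\label{eq:amp}
|c\,q(\tau)\lambda^\tau-c_0q(\tau_0)\lambda^{\tau_0}|\le Cxe_t .
\end{equation}
If $\tau_0<\alpha_0/2$, this gives $t^\tau\le Cxe_t$ and completes the proof.

If $\tau_0>\alpha_0/2$, take $q=(s-\alpha)(s-\alpha_0)(s-\tau)$. This gives $|\tau-\tau_0|\le CxL/r_3=o(1)$. Inserting this bound in \eqref{eq:amp} yields
\[
|\log(c/c_0)+(\tau-\tau_0)\log\lambda|\le CxL/r_3 .
\]
Since $r_3=o(r_1)$, we conclude that $|\tau-\tau_0|\le Cx/r_3$.
\end{proof}

\paragraph{Proof of (iii).}
Let $E_A$ be the event that $\hl\in[t/A,At]$ and $|N_{t,k}-m_k^{\theta_0}(\hl)|\le A\sqrt{v_k}$ for all $k\le4$. It depends only on $\G_t$. By Lemmas~\ref{lem:est} and~\ref{lem:conc}, its $\PP_{\theta_0}$-probability is close to one for large $A$ and $t$.

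Suppose that $E_A$ holds and that $|N_{t,k}-m_k^\theta(\hl)|\le x\sqrt{m_k^\theta(\hl)}$ for all $k\le4$, where $A\le x\le t^{\delta_0/2}$. Then $m_k^\theta(\hl)\asymp v_k$, and the hypothesis of Lemma~\ref{lem:ident} holds with $Cx$ in place of $x$. Combining the two lemmas, for every $p$ we obtain
\begin{equation}\label{eq:tests}
\PP_\theta(E_A)\le C_{A,p}\min\big(1+|h(\theta)|,\ t^{\delta_0/2}\big)^{-p}.
\end{equation}
When $\tau_0<\alpha_0/2$, the same argument gives $\PP_\theta(E_A)\to0$ uniformly over $\tau\ge\alpha_0/2+\delta$, for each $\delta>0$.

In the coordinates $(h,\zeta)$, the posterior density is proportional to $\LR_t\,c\,\varpi(\theta)$. The factor $c\,\varpi(\theta)$ is bounded and converges pointwise to $c_0\varpi(\theta(0,\zeta))$. We have $\E_{\theta_0}[\mathbf 1_{E_A}\LR_t]\le\PP_\theta(E_A)$, and the range of $h$ has volume polynomial in $t$. By \eqref{eq:tests}, the integral of $\LR_t$ over $|h|>M$ is therefore negligible in probability, as $t\to\infty$ and then $M\to\infty$.

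When $\tau_0<\alpha_0/2$, the region $\{|h|\le M,\ \tau\ge\alpha_0/2\}$ is also negligible. The part with $\tau\ge\alpha_0/2+\delta$ was treated above. The remaining strip has volume $O(\delta)$, and $\E\LR_t\le1$.

It remains to integrate (ii) over $\{h\in\mathbb H:|h|\le M\}\times\mathcal Z$. Let $\ell_t(h,\zeta)$ denote the leading term in (ii). For fixed $(h,\zeta)$, $\LR_t$ converges in law to a variable of mean one, because $Z$ is independent of $\W$. So $\LR_t$ is uniformly integrable. On $\{|\Delta_t|\le A\}$ we have $\ell_t\le e^{MA}\mathcal L(\zeta;\W)$. Hence
\[
\E\big[\mathbf 1_{|\Delta_t|\le A}\,|\LR_t-\ell_t|\big]
\]
tends to zero and is bounded by $1+e^{MA}$. Dominated convergence and tightness of $\Delta_t$ show that $\int|\LR_t-\ell_t|\to0$ in probability on this region.

Since $J$ is positive definite, the integral of $\ell_t$ over $|h|>M$ is negligible as $M\to\infty$. Its integral over $\mathbb H\times\mathcal Z$ is bounded away from zero and infinity in probability. Normalizing proves (iii). For a prior on the face $\{\alpha=1\}$, the same argument applies with $h_2=0$. \qed

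\section{Proof of Corollary~\ref{cor:test}}

(i) The preceding proof shows that the prior integral of $\LR_t$ is of exact order $\prod_ir_i^{-1}$ in probability, the product running over the coordinates of $h$. If $\alpha_0=1$, the integral over the face lacks only the factor $r_2^{-1}=t^{-1/2}$. If $\alpha_0<1$, every point of the face has $|h|\ge(1-\alpha_0)r_2$. By \eqref{eq:tests}, the integral over the face is then $O_P(t^{-p})$ for every $p$.

(ii) When $\alpha_0=1$ and $\tau_0<1/2$, integration by parts gives, for $\lambda\asymp t$,
\[
m_2(\lambda)-\frac{m_1(\lambda)}{\log\lambda}=-\frac{c_0(1-\tau_0)\lambda^{\tau_0}}{\log\lambda}=o(\sqrt{v_2}).
\]
By Lemma~\ref{lem:conc}, $(N_t-m_1(\hl))/\log\hl=o_P(\sqrt{v_2})$ and $N_{t,2}/m_2(\hl)\to1$. Since $N_{t,2}=N_t-F_{t,1}$,
\[
T_t=\big(N_{t,2}-m_2(\hl)\big)\big/\sqrt{m_2(\hl)}+o_P(1).
\]
For fixed $K$, the degrees $2\le k\le K$ contribute $\sum_{k=2}^KZ_{t,k}/\sqrt{k(k-1)}+o_P(1)$.

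For the larger degrees, use the construction of Appendix~\ref{app:main}. As in the proof of Theorem~\ref{thm:info}(c), the loops and the replacement of $\hl$ by $\lambda$ are negligible. On $\Omega$, the hubs and the means with $k>k_\lambda$ contribute $O(1)$. By \eqref{eq:dom} and \eqref{eq:ideal}, the second moment of $\sum_{K<k\le k_\lambda}(F_k-\Phi_k(\lambda))$ under $Q$ is at most $C_\varepsilon(1/K+o(1))v_2$. Letting $K\to\infty$ and then $\varepsilon\to0$, and comparing with \eqref{eq:g2}, gives $T_t=-\Delta_{t,2}/\sqrt{c_0S}+o_P(1)$.

The limit under the alternative follows from Theorem~\ref{thm:bvm}(ii) with $h=(0,-u)$ and Le Cam's third lemma \citep[Theorem 6.6]{vdV1998}. \qed

\end{document}
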